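# Mesh-independent local convergence of inexact restoration for Runge–Kutta discretization of coercive optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaya proved that the inexact restoration (IR) method converges locally for a fixed Runge–Kutta discretization of an unconstrained optimal control problem, provided that every iteration can be completed with a step bounded by the residual. We prove local convergence with a radius and rates independent of the mesh, and we derive this proviso instead of assuming it. We require $C^2$ data, a closed convex control set, a continuous coercive extremal, positive Runge–Kutta weights, and a sufficiently fine mesh. The controls are kept in a bounded tube, of any width, on which the extremal control is the only minimizer of the Hamiltonian. The initial state and costate must be uniformly close to the solution, but the initial control need only be close in $L^2$, even if the problem is fully nonlinear in the control. Newton's method lacks this property in general. Convergence is r-linear for fixed inexactness parameters below one. It is q-quadratic in $L^p$, $2\le p\le\infty$, if these parameters are of the order of the residual. Neither the order two nor the range of $p$ can be improved. For exact phases we also prove the mesh independence principle that Kaya observed numerically.

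**Key words.** optimal control, inexact restoration, Runge–Kutta discretization, mesh independence, two-norm discrepancy

**AMS subject classifications.** 49K15, 49M15, 49M25, 65K10, 65L06

## 1. Introduction

An iterative solver for a discretized optimal control problem faces a family of optimization problems, one for each mesh. A local convergence theorem for a single member of the family leaves three questions open:

(i) whether the radius and the rate of convergence survive mesh refinement,

(ii) in which norm the initial control has to be close to the solution, and

(iii) what the exact order of convergence is.

We study these questions for the inexact restoration (IR) method, which originates with Martínez and Pilotta [14]. In the local version of Birgin and Martínez [4], an iteration first reduces infeasibility and then approximately minimizes the Lagrangian on a tangent plane. The second phase is related to Robinson's linearly constrained Lagrangian method [16]. Izmailov, Kurennoy, and Solodov [11] obtained further finite-dimensional rate results by viewing IR as perturbed sequential quadratic programming (SQP).

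Kaya and Martínez [13] applied IR to the Euler discretization of control problems, and Kaya [12] treated Runge–Kutta schemes. The main result there, [12, Theorem 2], gives local convergence on a fixed mesh, with an r-quadratic rate for exact phases. It assumes that the iterations can be completed and that the optimality step is bounded by a multiple of the residual. The restoration constant obtained in [12] grows with the number of steps. Mesh independence, and a rate that looks faster than quadratic, are reported there as experimental observations. Banihashemi and Kaya extended the Euler theory to box constraints [2] and to adaptive meshes [3].

More is known about Newton's method. Its mesh independence was established by Allgower et al. [1] for operator equations and by Dontchev, Hager, and Veliov [7] for control-constrained problems. For general nonlinear problems the available theory needs controls that are close in $L^\infty$. Results in $L^2$ use additional structure. Casas and Mateos [5] treat a quadratic control cost plus a term with a smoothing derivative, under a weaker second-order condition than ours together with strict complementarity. Feng and Zhang [8] prove quadratic convergence in $L^\infty$, and in $L^2$ when the second control derivatives of the data do not depend on the control.

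Our main result, Theorem 2, addresses (i) and (ii) under assumptions (A1)–(A5) below. It gives mesh-independent convergence of IR from $L^2$ neighborhoods of the control, within a bounded tube, without any such structure. The reason is that the optimality phase retains the nonlinear Hamiltonian. Every term it neglects is either integrated in time or multiplied by a costate increment, so it is of second order in $L^2$.

Theorem 3 shows that the exact discrete iterates follow the continuous-time iterates, uniformly in the iteration index. For smooth unconstrained problems and smooth, uniformly close initial guesses, they do so with the full order of the partitioned scheme. Question (iii) is settled in the worst-case sense by an example with quadratic data and order exactly two.

Section 2 gives the problem and the assumptions. Section 3 describes the discretization and its stability. Section 4 contains the convergence theory. Section 5 gives an implementation with one linear-quadratic problem per iteration, followed by the examples.

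## 2. Optimal control problem

After a rescaling of time, the problem is

$$
\text{(P)}\qquad \min\ \Phi(x(1))+\int_0^1 f_0(x,u)\,dt\quad\text{subject to}\quad \dot x=f(x,u),\ \ x(0)=x^0,\ \ u(t)\in U .
$$

Here $x(t)\in\mathbb R^n$, and $U\subset\mathbb R^m$ is closed and convex. The setting of [12] is $U=\mathbb R^m$. Let $H(x,u,\lambda)=f_0(x,u)+\lambda^Tf(x,u)$. Gradients are columns. We write $\Pi_U$ for the projection onto $U$ and $N_U$ for the normal cone, which is empty outside $U$.

Let $X$ be the space of triplets $w=(x,u,\lambda)$ with $u\in L^\infty$ and with $x,\lambda$ bounded Borel functions defined everywhere on $[0,1]$. A norm without subscript is the supremum norm, and

$$\|w\|_p=\|x\|+\|u\|_{L^p}+\|\lambda\| .$$

The space $X_2$ is defined in the same way with $u\in L^2$. We make the following assumptions.

**(A1)** $\Phi$, $f_0$, and $f$ are twice continuously differentiable.

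**(A2)** A continuous triplet $w^*=(x^*,u^*,\lambda^*)$ satisfies

$$\dot x=f,\quad x(0)=x^0,\quad -\dot\lambda=H_x,\quad \lambda(1)=\nabla\Phi(x(1)),\quad 0\in H_u+N_U(u). \tag{1}$$

Let $A^*$, $B^*$, and $Q^*$ denote $f_x$, $f_u$, and the Hessian of $H$ in $(x,u)$, evaluated along $w^*$.

**(A3)** (Coercivity.) There is $\alpha>0$ such that, whenever $\omega\in L^2$, $\dot\xi=A^*\xi+B^*\omega$, and $\xi(0)=0$,

$$\mathcal B(\omega):=\xi(1)^T\nabla^2\Phi(x^*(1))\xi(1)+\int_0^1(\xi,\omega)^TQ^*(\xi,\omega)\,dt\ \ge\ \alpha\|\omega\|_2^2 . \tag{2}$$

Concentrating $\omega$ on short intervals gives the Legendre condition

$$H_{uu}(w^*(t))\succeq\alpha\,\mathrm{Id},\qquad 0\le t\le1. \tag{3}$$

**(A4)** The number $\rho\in(0,\infty)$ is such that, for every $t$, $u^*(t)$ is the only minimizer of $H(x^*(t),\cdot,\lambda^*(t))$ on

$$V(t)=\{v\in U:\ |v-u^*(t)|\le\rho\}.$$

By (1) and (3), (A4) always holds for small $\rho$, so it only fixes the width of the tube. If $u^*(t)$ is the unique minimizer on $U$, every $\rho$ is allowed, and for compact $U$ one can take $V(t)=U$. We write $u\in V$ when $u(t)\in V(t)$ almost everywhere.

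All states, controls, and costates below take values in a fixed ball. The letters $c,C$ denote positive constants that may depend on the data, $w^*$, $\rho$, the Runge–Kutta coefficients, and parameters declared to be fixed. They never depend on the mesh or on $p\in[2,\infty]$.

**Lemma 1.** *Suppose (A1)–(A4) hold. There are $\delta_1>0$ and $\varepsilon_1\in(0,\rho]$ with the following property. If $|x-x^*(t)|+|\lambda-\lambda^*(t)|+|q|\le\delta_1$, then $k(v)=H(x,v,\lambda)+q^Tv$ has a unique minimizer $\varphi=\varphi(t,x,\lambda,q)$ on $V(t)$, and:*

(a) *$|\varphi-u^*(t)|<\varepsilon_1/2$, and $\varphi$ is the only solution of $0\in\nabla k(v)+N_U(v)$ with $|v-u^*(t)|\le\varepsilon_1$;*

(b) *$\varphi$ is continuous, and Lipschitz in $(x,\lambda,q)$ uniformly in $t$;*

(c) *$k(v)-k(\varphi)\ge c|v-\varphi|^2$ for $v\in V(t)$.*

*Proof.* By (3), choose $\varepsilon_1,\delta_1$ so that $\nabla^2k\succeq(\alpha/2)\mathrm{Id}$ for $|v-u^*(t)|\le\varepsilon_1$. The set of pairs $(t,v)$ with $v\in V(t)$ and $|v-u^*(t)|\ge\varepsilon_1/2$ is compact. By (A4), after reducing $\delta_1$, the difference $k(v)-k(u^*(t))$ has a uniform positive lower bound on this set.

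All minimizers therefore lie within distance less than $\varepsilon_1/2$ of $u^*(t)$. Strong convexity gives uniqueness, (a), and the Lipschitz property. Continuity follows from (a), because $N_U$ has a closed graph. Statement (c) follows from strong convexity when $|v-u^*(t)|\le\varepsilon_1$. Otherwise it follows from the positive lower bound and $|v-\varphi|\le2\rho$. ∎

We suppress the argument $t$ from now on. Optimality of a control value will be measured by either of the residuals

$$\Gamma(x,v,\lambda,q)=v-\varphi(x,\lambda,q), \tag{4a}$$

$$\Gamma(x,v,\lambda,q)=v-\Pi_U\big(v-H_u(x,v,\lambda)-q\big). \tag{4b}$$

Choice (4a) is always allowed. Choice (4b) is allowed if $H_{uu}(x^*(t),v,\lambda^*(t))$ is positive definite for all $t$ and $v\in V(t)$, as it is for small $\rho$. For $U=\mathbb R^m$, (4b) is the gradient residual of [12].

Both residuals are Lipschitz in $(x,v,\lambda,q)$. After reducing $\delta_1$, both satisfy

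$$c|v-\varphi|\le|\Gamma|\le C|v-\varphi|,\qquad v\in V(t). \tag{5}$$

Only the lower bound for (4b) needs an argument. Put $\pi=v-\Gamma\in U$, and add the inequalities $(\nabla k(v)-\Gamma)^T(\varphi-\pi)\ge0$ and $\nabla k(\varphi)^T(\pi-\varphi)\ge0$. This gives $(\nabla k(v)-\nabla k(\varphi))^T(v-\varphi)\le C|v-\varphi||\Gamma|$, and $k$ is strongly convex on $V(t)$.

## 3. Runge–Kutta discretization of the problem

Take any mesh $0=t_0<\dots<t_N=1$, with $h_k=t_{k+1}-t_k$ and $h=\max_k h_k$. A subscript $h$ refers to the whole mesh. The $s$-stage scheme $(a_{ij},b_i)$ may be explicit or implicit.

**(A5)** $b_i>0$ for all $i$, and $\sum_ib_i=1$.

The discrete problem is

$$
\text{(DP)}\quad
\begin{cases}
\min\ \Phi(x_N)+\sum_{k}h_k\sum_ib_if_0(x_{ki},u_{ki})\quad\text{subject to}\\[2pt]
x_{k+1}=x_k+h_k\sum_ib_if(x_{ki},u_{ki}),\qquad x_0=x^0,\\[2pt]
x_{ki}=x_k+h_k\sum_ja_{ij}f(x_{kj},u_{kj}),\qquad u_{ki}\in U .
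\end{cases}
$$

Write $w_{ki}=(x_{ki},u_{ki},\lambda_{ki})$ and $\tilde a_{ij}=b_j-b_ja_{ji}/b_i$. As in [9, 12], a *critical triplet* of (DP) satisfies the constraints together with

$$
\begin{aligned}
\lambda_{k+1}&=\lambda_k-h_k\textstyle\sum_ib_iH_x(w_{ki}), &\qquad \lambda_N&=\nabla\Phi(x_N),\\
\lambda_{ki}&=\lambda_k-h_k\textstyle\sum_j\tilde a_{ij}H_x(w_{kj}), & 0&\in H_u(w_{ki})+N_U(u_{ki}).
\end{aligned}\tag{6}
$$

We place all meshes in the single space $X$ by a piecewise constant representation, of the kind used for controls by Schwartz and Polak [19]. Partition $(t_k,t_{k+1})$ into intervals $E_{k1},\dots,E_{ks}$, called cells, with $|E_{ki}|=h_kb_i$. A *mesh function* is constant on each cell. Its value on $E_{ki}$ is the stage value and, for states and costates, its value at $t_k$ is the node value.

Put $(I_0\psi)(t)=\int_0^t\psi$ and $(I_0^\dagger\psi)(t)=\int_t^1\psi$. Let $I_h\psi$ and $I_h^\dagger\psi$ agree with these functions at the nodes, and on $E_{ki}$ set

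$$I_h\psi=\int_0^{t_k}\psi+\sum_j\frac{a_{ij}}{b_j}\int_{E_{kj}}\psi,\qquad I_h^\dagger\psi=\int_{t_{k+1}}^1\psi+\sum_j\frac{a_{ji}}{b_i}\int_{E_{kj}}\psi . \tag{7}$$

The kernels of these operators are bounded, and they differ from the continuous ones only within one step. Hence

$$\|I_h\psi\|+\|I_h^\dagger\psi\|\le C\|\psi\|_1,\qquad \|(I_h-I_0)\psi\|+\|(I_h^\dagger-I_0^\dagger)\psi\|\le Ch^{1-1/p}\|\psi\|_p . \tag{8}$$

The two kernels are transposes of each other, which expresses the symplectic structure of (6); see [18]. Thus

$$\int_0^1\chi^TI_h\psi\,dt=\int_0^1\psi^TI_h^\dagger\chi\,dt,\qquad (I_h\psi)(1)=\int_0^1\psi\,dt . \tag{9}$$

Define

$$\ell_h(x,u)=x^0+I_hf(x,u)-x,\qquad \ell_h^\dagger(w)=\nabla\Phi(x(1))+I_h^\dagger H_x(w)-\lambda .$$

On mesh functions, these are partial sums of the defects in the discrete state and costate equations. They are obtained from those defects by constant invertible linear maps.

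Let $F_h=(\ell_h,H_u,\ell_h^\dagger)$ and $\mathcal N(w)=\{0\}\times N_U(u)\times\{0\}$, understood pointwise. The critical triplets of (DP) are the mesh functions that solve

$$r\in F_h(w)+\mathcal N(w) \tag{10}$$

with $r=0$. We include problem (P) as the case $h=0$, in which every element of $X$ counts as a mesh function.

The next theorem is a version of known stability results [6, 9], proved by Robinson's contraction argument [17]. We give the proof because we need all $p$ and arbitrary meshes.

**Theorem 1.** *Suppose (A1)–(A5) hold. There are $\varepsilon\in(0,\min\{\varepsilon_1,\delta_1\}]$ and $\gamma,L,h_0>0$ such that the following hold for $0\le h\le h_0$ and $\mathbb B=\{w:\|w-w^*\|_\infty\le\varepsilon\}$.*

(a) *If $\|r\|_\infty\le\gamma$, then (10) has exactly one solution $W_h(r)$ in $\mathbb B$.*

(b) *If $w,\bar w\in\mathbb B$ solve (10) with data $r,\bar r\in X$, then*

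$$\|w-\bar w\|_p\le L\|r-\bar r\|_p,\qquad 2\le p\le\infty. \tag{11}$$

(c) *$w_h:=W_h(0)$ is a critical triplet of (DP), $u_h=\varphi(x_h,\lambda_h,0)$, and $\|w_h-w^*\|_\infty\le Ch$.*

*Proof.* Let $\mathcal L(w)=F_0(w^*)+F_0'(w^*)(w-w^*)$, and consider $r\in\mathcal L(w)+\mathcal N(w)$ in $X_2$. Its first and third components are linear Volterra equations. They determine $x$ and $\lambda$ as affine functions of $(u,r_1,r_3)$, continuous into the supremum norm.

Substitution in the second component gives a variational inequality for $u\in L^2$. By integration by parts, its linear part has quadratic form $\mathcal B$. By (A3) there is a unique solution $S(r)$, the map $S$ is Lipschitz on $X_2$, and $S(0)=w^*$. By (3), two solutions satisfy

$$|u-\bar u|\le C(|x-\bar x|+|\lambda-\bar\lambda|+|r_2-\bar r_2|)$$

almost everywhere. So $S$ maps $X$ into $X$, with one Lipschitz constant $L_0$ for all the norms $\|\cdot\|_p$.

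Put $D_h=F_h-\mathcal L$. By (A1) and (8), its Lipschitz constant on $\mathbb B$ in $\|\cdot\|_p$ is at most $o(1)+C\sqrt h$, where $o(1)\to0$ as $\varepsilon\to0$. Also $\|D_h(w^*)\|_\infty\le Ch$. Choose $\varepsilon,h_0$ so that this Lipschitz constant is at most $1/(2L_0)$.

Inclusion (10) is equivalent to $w=S(r-D_h(w))$, which gives (b) with $L=2L_0$. If $L_0(\gamma+Ch_0)\le\varepsilon/2$, the right-hand side is a contraction of $\mathbb B$ into itself. This gives (a) and the estimate in (c).

By (7), $x_h$ and $\lambda_h$ are mesh functions, and by Lemma 1(a), $u_h=\varphi(x_h,\lambda_h,0)$. Reduce $h_0$ so that $u^*$ oscillates by less than $\varepsilon_1/2$ on each step. The uniqueness in Lemma 1(a) then shows that $\varphi$ takes mesh functions to mesh functions. ∎

Below, $h_0$ is reduced finitely many more times.

## 4. IR for the Runge–Kutta discretization

We drop the subscript $h$ from $I$, $\ell$, and $F$ when the mesh is fixed. All iterates are mesh functions.

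From $w=(x,u,\lambda)$, the feasibility phase produces $w'=(y,u,\lambda)$. The optimality phase then produces $w^+=(z,v,\mu)$. With $A=f_x(y,u)$ and $B=f_u(y,u)$, the tangent plane is

$$\tilde\ell:=I[A(z-y)+B(v-u)]-(z-y)=0. \tag{12}$$

On this plane the Lagrangian is, up to a constant,

$$J=\Phi(z(1))+\int_0^1\Big[H(z,v,\lambda)-\lambda^T\big(A(z-y)+B(v-u)\big)\Big]dt. \tag{13}$$

The associated Hamiltonian, identified in [12, Proposition 1], is

$$\tilde H=H(z,v,\lambda)+(\mu-\lambda)^T\big(A(z-y)+B(v-u)\big).$$

Set $\tilde\ell^\dagger=\nabla\Phi(z(1))+I^\dagger\tilde H_z-\mu$. The optimality residuals of the problem and of the subproblem are

$$G(w)=\big(\ell^\dagger(w),\ \Gamma(x,u,\lambda,0)\big),\qquad \tilde G=(\tilde\ell^\dagger,\tilde\Gamma),\quad \tilde\Gamma=\Gamma\big(z,v,\lambda,B^T(\mu-\lambda)\big).$$

Their norm $\|\cdot\|_p$ is the supremum norm of the first component plus the $L^p$ norm of the second. An *IR iteration* is any choice of $y$ and $w^+$ such that

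$$\|\ell(y,u)\|\le\theta\|\ell(x,u)\|, \tag{14}$$

$$\|\tilde\ell\|\le K\|G(w')\|_p^2, \tag{15}$$

$$\|\tilde G\|_p\le\eta\|G(w')\|_p, \tag{16}$$

$$\|y-x\|\le\Delta,\qquad \|z-y\|+\|\mu-\lambda\|\le\Delta,\qquad v\in V. \tag{17}$$

For $U=\mathbb R^m$ and (4b), conditions (14)–(16) are (41), (43), and (44) of [12] in particular norms, with $G$ evaluated at the restored point as in [4]. Condition (17), with a fixed $\Delta$, only excludes remote solutions of the two phases. We do not impose the remaining conditions (42) and (45) of [12], namely

$$\|y-x\|\le K_1\|\ell(x,u)\|,\qquad \|w^+-w'\|_p\le K_3\|G(w')\|_p . \tag{18}$$

The analysis rests on the identity

$$(\tilde\ell,\tilde H_v,\tilde\ell^\dagger)=F(w^+)-(\ell(y,u),0,0)+P(w^+,w'), \tag{19}$$

where direct substitution gives

$$
\begin{aligned}
P_1&=-I\big[f(z,v)-f(y,u)-A(z-y)-B(v-u)\big],\\
P_2&=(B-f_u(z,v))^T(\mu-\lambda),\\
P_3&=I^\dagger\big[(A-f_x(z,v))^T(\mu-\lambda)\big].
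\end{aligned}
$$

**Lemma 2.** *Suppose (A1) and (A5) hold. For $2\le p\le\infty$,*

$$\|P(w^+,w')\|_p\le C\|w^+-w'\|_p^2,\qquad \|P(w^+,w')\|_\infty\le C\|w^+-w'\|_2 . \tag{20}$$

*If $\|w^+-w'\|_2\le d$ and $\|\bar w^+-\bar w'\|_2\le d$, then*

$$\|P(w^+,w')-P(\bar w^+,\bar w')\|_2\le Cd\,\big(\|w^+-\bar w^+\|_2+\|w'-\bar w'\|_2\big). \tag{21}$$

*Proof.* Put $\chi=(z-y,v-u)$. The integrand of $P_1$ is bounded by $C|\chi|^2$. Both $P_2$ and the integrand of $P_3$ are bounded by $C|\chi|\,\|\mu-\lambda\|$. Since $\chi$ is bounded, (8) gives (20).

The derivatives of the bracket in $P_1$ with respect to $(z,v)$ and $(y,u)$ are $f'(z,v)-f'(y,u)$ and $-f''(y,u)\chi$. Both are $O(|\chi|)$. The derivatives of the other two expressions are $O(|\mu-\lambda|)$ with respect to states and controls, and $O(|\chi|)$ with respect to costates. Integrate along the segment joining the two pairs. Then (8) and the Cauchy–Schwarz inequality give (21). ∎

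**Lemma 3.** *Suppose (A1) and (A5) hold and $h$ is small. Then*

$$\|y-x\|\le C\|\ell(y,u)-\ell(x,u)\|, \tag{22}$$

*and $\zeta\mapsto\zeta-I[f_x(x,u)\zeta]$ has an inverse of norm at most $C$. If $a=\|\ell(x,u)\|$ is small enough, then $\ell(\cdot,u)$ has a zero within $Ca$ of $x$. One Newton step from $x$ has length at most $Ca$ and leaves a residual at most $Ca^2$. Both points are mesh functions.*

*Proof.* If $\zeta=I\psi+r$ with $|\psi|\le C|\zeta|$, then (8) gives

$$|\zeta(t)|\le\|r\|+C\int_0^t|\zeta|+Ch\|\zeta\| .$$

Gronwall's inequality yields $\|\zeta\|\le C\|r\|$ for small $h$. Taking $\zeta=y-x$ proves (22).

The linear operator has a uniformly bounded inverse for $h=0$, by Volterra theory. For small $h$ it differs from that operator by $O(h)$ in norm. Since $f_x$ is Lipschitz, the Newton–Kantorovich theorem and Taylor's formula give the remaining estimates. Both points have the form $x^0+I\psi$, so they are mesh functions. ∎

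Define the tube

$$\mathcal T=\{w:\ \|x-x^*\|+\|\lambda-\lambda^*\|\le\delta_2,\ u\in V\}.$$

Every vector $q$ formed below from points of $\mathcal T$ is $O(\delta_2)$. Fix $\delta_2$ so small that Lemma 1 applies to all these arguments, and that $(x,\varphi(x,\lambda,0),\lambda)\in\mathbb B$ for $w\in\mathcal T$. Reduce $h_0$ so that $\|w_h-w^*\|_\infty\le\delta_2/4$. Controls in $\mathcal T$ need not be uniformly close to $u^*$.

**Lemma 4.** *Suppose (A1)–(A5) hold. For $w,\bar w\in\mathcal T$,*

$$\|w-\bar w\|_p\le C\big(\|\ell(x,u)-\ell(\bar x,\bar u)\|+\|G(w)\|_p+\|G(\bar w)\|_p\big), \tag{23}$$

$$c\|w-w_h\|_p\le\|\ell(x,u)\|+\|G(w)\|_p\le C\|w-w_h\|_p . \tag{24}$$

*Proof.* Replace $u$ by $u^\circ=\varphi(x,\lambda,0)$. By (5), $\|u-u^\circ\|_p\le C\|G(w)\|_p$. By (8), the replacement changes $\ell$ and $\ell^\dagger$ by at most $C\|G(w)\|_p$.

The new triplet $w^\circ$ lies in $\mathbb B$ and solves (10) with $r=(\ell(x,u^\circ),0,\ell^\dagger(w^\circ))$. Treat $\bar w$ in the same way and apply (11) to obtain (23). The choice $\bar w=w_h$ gives the left inequality in (24). The right one follows from Lipschitz continuity. ∎

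We next show that the optimality phase has an exact solution, and that it is the global minimizer in a trust region of fixed size. The proof splits a control variation into small and large values, a classical device in the theory of Pontryagin minima; see [15].

**Proposition 1.** *Suppose (A1)–(A5) hold. There are $d_0,\Delta_0,h_0>0$ with the following property. Let $h\le h_0$, and let $w'$ be a mesh function with $u\in V$ and $d:=\|w'-w_h\|_2\le d_0$. Then there is a mesh function $\hat w=(\hat z,\hat v,\hat\mu)\in\mathbb B$ with*

$$\hat v\in V,\qquad \tilde\ell=0,\qquad \tilde G=0,\qquad \|\hat w-w_h\|_\infty\le Cd .$$

*The pair $(\hat z,\hat v)$ is the unique minimizer of (13) subject to (12), $v\in V$, and $\|v-u\|_2\le\Delta_0$.*

*Proof. Existence.* Choose $C_0\ge1$ with $\|\ell(y,u)\|\le C_0d$. The set

$$\mathbb D=\{w^+\in\mathbb B:\ \|w^+-w_h\|_2\le2LC_0d\}$$

is complete in $\|\cdot\|_2$, and $\|w^+-w'\|_2\le Cd$ on it. Put $r(w^+)=(\ell(y,u),0,0)-P(w^+,w')$. For small $d$, (20) gives

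$$\|r(w^+)\|_\infty\le Cd\le\gamma,\qquad \|r(w^+)\|_2\le C_0d+Cd^2\le2C_0d .$$

By (11) and (21), $w^+\mapsto W_h(r(w^+))$ is a contraction of $\mathbb D$ into itself. Let $\hat w$ be its fixed point. Estimate (11) with $p=\infty$ gives $\|\hat w-w_h\|_\infty\le Cd$.

By (19), $\tilde\ell=0$, $\tilde\ell^\dagger=0$, and $0\in\tilde H_v+N_U(\hat v)$. Lemma 1(a) gives $\hat v=\varphi(\hat z,\lambda,B^T(\hat\mu-\lambda))$. Hence $\hat v\in V$ and $\tilde G=0$. By (7), $\hat z$ and $\hat\mu$ are mesh functions, and therefore so is $\hat v$.

*Minimality.* For a small $\beta>0$ take $\Delta_0=\beta^2$ and $h_0,d_0\le\beta^2$, with $d_0$ so small that $\|\hat v-u\|_2\le\Delta_0$. Below, $o(1)$ tends to zero with $\beta$, uniformly in all other quantities.

Let $(z,v)$ be admissible, and put $\omega=v-\hat v$ and $\zeta=z-\hat z=I[A\zeta+B\omega]$. Then $\|\omega\|_2\le2\beta^2$, and $\|\zeta\|\le C\|\omega\|_2$ by Lemma 3. Evaluate $\tilde H$ at $\mu=\hat\mu$. From (9) and $\tilde\ell^\dagger=0$,

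$$
\begin{aligned}
J(z,v)-J(\hat z,\hat v)={}&\Phi(z(1))-\Phi(\hat z(1))-\nabla\Phi(\hat z(1))^T\zeta(1)\\
&+\int_0^1\big[\tilde H(z,v)-\tilde H(\hat z,\hat v)-\tilde H_z(\hat z,\hat v)^T\zeta\big]dt .
\end{aligned}
$$

Let $E=\{t:|\omega(t)|>\beta\}$, so that $|E|\le4\beta^2$. Outside $E$, Taylor's formula and $\tilde H_v(\hat z,\hat v)^T\omega\ge0$ bound the integrand below by

$$\tfrac12(\zeta,\omega)^TQ^*(\zeta,\omega)-o(1)(|\zeta|^2+|\omega|^2).$$

On $E$, Lemma 1(c) bounds it below by $c|\omega|^2-C|\omega||\zeta|-C|\zeta|^2$. Moreover,

$$\int_E(|\omega||\zeta|+|\zeta|^2)\,dt\le C|E|^{1/2}\|\omega\|_2^2 .$$

Let $\omega_0$ equal $\omega$ outside $E$ and zero on $E$, and let $\xi=I_0[A^*\xi+B^*\omega_0]$. Then

$$(\zeta-\xi)-I_0[A^*(\zeta-\xi)]=(I_h-I_0)[A\zeta+B\omega]+I_0\big[(A-A^*)\zeta+(B-B^*)\omega+B^*(\omega-\omega_0)\big].$$

Since $A-A^*$ and $B-B^*$ are $O(d+h)$ in $L^2$, it follows that

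$$\|\zeta-\xi\|\le C\big(\sqrt h+d+|E|^{1/2}\big)\|\omega\|_2 . \tag{25}$$

Expanding the terminal term and collecting these estimates, we obtain

$$J(z,v)-J(\hat z,\hat v)\ge\tfrac12\mathcal B(\omega_0)+c\|\omega-\omega_0\|_2^2-o(1)\|\omega\|_2^2 ,$$

where $c$ does not depend on $\beta$. By (A3), the right-hand side is positive for $\omega\ne0$ once $\beta$ is small. ∎

The *exact iteration* takes for $y$ the zero in Lemma 3 and for $w^+$ the triplet in Proposition 1. We can now state the main result.

**Theorem 2.** *Suppose (A1)–(A5) hold, and fix $K\ge0$ and $0\le\bar\theta<\tau<1$. There are $h_0,\Delta,\delta,C>0$ such that the following holds for every mesh with $0\le h\le h_0$ and every $p\in[2,\infty]$.*

*Let $\{w^{(\nu)}\}$ be any finite or infinite sequence generated by iterations satisfying (14)–(17), with parameters $\theta_\nu,\eta_\nu\in[0,\bar\theta]$. Put $e_\nu=\|w^{(\nu)}-w_h\|_p$, and suppose that $u^{(0)}\in V$ and $e_0\le\delta$. Then:*

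(a) *The sequence can always be continued, since the exact iteration exists and satisfies (14)–(17).*

(b) *Every iteration satisfies (18) with $K_1=K_3=C$.*

(c) *The errors satisfy*

$$e_\nu\le C\tau^\nu e_0,\qquad e_{\nu+1}\le C(\theta_\nu+\eta_\nu+e_\nu)\,e_\nu . \tag{26}$$

(d) *If $\eta_\nu=0$, then $\|w^{(\nu+1)}-w_h\|_\infty\le Ce_\nu$.*

*Proof.* Consider one iteration from a point $w$ with $u\in V$ and $e=\|w-w_h\|_p\le\bar\delta$. Take $\bar\delta,\Delta\le\delta_2/4$, so that $w,w',w^+\in\mathcal T$. Write

$$a=\|\ell(x,u)\|,\quad g=\|G(w)\|_p,\quad g'=\|G(w')\|_p,\quad \sigma=\|w^+-w'\|_p,$$

and let $a^+,g^+$ be the values of $a,g$ at $w^+$.

By (14) and (22), $\|y-x\|\le Ca$. Hence, for some $C_1\ge1$,

$$g'\le g+C_1a\le Ce .$$

Put $\tilde\varphi=\varphi(z,\lambda,B^T(\mu-\lambda))$. We have

$$|v-u|\le|v-\tilde\varphi|+|\tilde\varphi-\varphi(y,\lambda,0)|+|\varphi(y,\lambda,0)-u| .$$

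Thus (5), (16), (17), and Lemma 1(b) give the preliminary bound $\sigma\le C(\Delta+g')$.

Next we compare $G(w^+)$ with $\tilde G$. Their first components differ by $P_3$. For (4b), their second components differ by at most $|P_2|$. For (4a), Lemma 1(a) shows that $\tilde\varphi=\varphi(z,\mu,q)$ with $q=(B-f_u(z,\tilde\varphi))^T(\mu-\lambda)$. The second components then differ by at most

$$C|q|\le C\|\mu-\lambda\|\,\big(|z-y|+|v-u|+|\tilde\Gamma|\big).$$

In both cases, (15), (16), (19), and (20) yield

$$\|\ell(z,v)-\ell(y,u)\|\le Kg'^2+C\sigma^2,\qquad g^+\le\eta g'+C\sigma(\sigma+g'). \tag{27}$$

Apply (23) to $w^+$ and $w'$. By (27),

$$\sigma\le Cg'+C(\sigma+g')\sigma .$$

The preliminary bound lets us choose $\Delta$ and $\bar\delta$ so that $C(\sigma+g')\le1/2$. Then $\sigma\le Cg'$, which completes the proof of (18). Now (27) becomes

$$a^+\le\theta a+C(a+g)^2,\qquad g^+\le\eta(g+C_1a)+C(a+g)^2 . \tag{28}$$

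Together with (24), this gives the second estimate in (26).

As in [4], we exploit the triangular form of (28). Let

$$R=a+\frac{\tau-\bar\theta}{2C_1}\,g .$$

By (24), $ce\le R\le Ce$. By (28), after reducing $\bar\delta$,

$$R^+\le\tfrac12(\bar\theta+\tau)R+CR^2\le\tau R .$$

Choose $\delta$ to be a sufficiently small multiple of $\bar\delta$. Induction then gives $e_\nu\le C\tau^\nu e_0\le\bar\delta$ for all $\nu$. This proves (b) and (c).

For small $\bar\delta$, Lemma 3 and Proposition 1 provide the exact iteration. Its state and costate steps are at most $Ce\le\Delta$, and the left-hand sides of (14)–(16) vanish. This proves (a).

Finally, if $\eta=0$, then $v=\tilde\varphi$. Comparing with $u_h=\varphi(x_h,\lambda_h,0)$ by Lemma 1(b), and using (26), gives (d). ∎

**Corollary 1.** *In the setting of Theorem 2, $\|w^{(\nu)}-w^*\|_p\le C(\tau^\nu e_0+h)$. Convergence to $w_h$ is q-superlinear if $\theta_\nu,\eta_\nu\to0$. It is q-quadratic, with a mesh-independent constant, if for some fixed $M$*

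$$\theta_\nu+\eta_\nu\le M\big(\|\ell(x^{(\nu)},u^{(\nu)})\|+\|G(w^{(\nu)})\|_p\big).$$

*Proof.* Combine (24), (26), and Theorem 1(c). ∎

*Remark 1.* For $u\in V$ we have $\|u-u_h\|_2^2\le2\rho\|u-u_h\|_1$. So for $p=2$, closeness of the initial control in $L^1$ is enough. In particular, it may take arbitrary values in $V(t)$ on cells of small total length, and this length does not depend on the mesh.

*Remark 2.* Theorem 2 of [12] does not list coercivity. It assumes the second bound in (18) instead, and our argument also makes that conditional statement uniform. Take $U=\mathbb R^m$, $p=\infty$, and $\Gamma=H_u+q$. Drop (A3), (A4), and the condition $v\in V$, and assume that bound with a fixed $K_3$. Then (28) follows from Lemmas 2 and 3 alone.

If $\|w^{(0)}-w^*\|_\infty+h$ is small, so is $R_0$. By induction, $R_\nu\le\tau^\nu R_0$, the steps are at most $CR_\nu$, and the iterates stay near $w^*$. They therefore converge to a critical triplet r-linearly, and r-quadratically if $\theta=\eta=0$, with mesh-independent constants.

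We now prove the mesh independence principle in the sense of [1].

**Theorem 3.** *Suppose (A1)–(A5) hold. There are $\delta,h_0,C>0$ with the following property. Let $w_h^{(\nu)}$ and $w_0^{(\nu)}$ be the exact IR sequences on a mesh with $h\le h_0$ and in continuous time. Suppose their initial points have controls in $V$ and lie within $\delta$ of $w^*$ in $\|\cdot\|_2$. Put $D=\|w_h^{(0)}-w_0^{(0)}\|_2$.*

(a) *For all $\nu$,*

$$\|w_h^{(\nu)}-w_0^{(\nu)}\|_2\le2^{-\nu}D+Ch .$$

*For every tolerance larger than $C(D+h)$, the numbers of iterations the two sequences need to come within that tolerance of their limits, in $\|\cdot\|_2$, differ by at most one.*

(b) *Suppose also that $U=\mathbb R^m$, the data are $C^\infty$, and $(a_{ij},b_i)$, $(\tilde a_{ij},b_i)$ form a partitioned Runge–Kutta method of order $\kappa$. Let $w_0^{(0)}$ be the restriction of a $C^\infty$ function on $\mathbb R$, with $\|w_0^{(0)}-w^*\|_\infty\le\delta$. Let $w_h^{(0)}$ sample this function at the nodes and at the times $t_k+h_k\sum_ja_{ij}$. Then, for small $h$,*

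$$\sup_\nu\max_k\Big(|x_h^{(\nu)}(t_k)-x_0^{(\nu)}(t_k)|+|\lambda_h^{(\nu)}(t_k)-\lambda_0^{(\nu)}(t_k)|\Big)\le C'h^\kappa .$$

*Here $C'$ and the threshold for $h$ may depend on the initial function.*

*Proof.* Take $h_0\le\delta$. By Theorem 2, all iterates and restored points stay within $C\delta$ of $w^*$ in $\|\cdot\|_2$.

We first compare an exact iteration $w\to w'\to w^+$ on the mesh with an approximate one. Let $\bar w'=(\bar y,\bar u,\bar\lambda)$ and $\bar w^+\in\mathbb B$ lie within $C\delta$ of $w^*$ in $\|\cdot\|_2$, and suppose that

$$\|\ell_h(\bar y,\bar u)\|\le\epsilon,\qquad r\in F_h(\bar w^+)+P(\bar w^+,\bar w')+\mathcal N(\bar w^+),\qquad\|r\|_2\le\epsilon .$$

By (22), $\|y-\bar y\|\le C(\|u-\bar u\|_2+\epsilon)$. By (11) and (21),

$$\|w^+-\bar w^+\|_2\le C\delta\big(\|w^+-\bar w^+\|_2+\|w'-\bar w'\|_2\big)+L\epsilon .$$

For small $\delta$ this gives

$$\|w^+-\bar w^+\|_2\le\tfrac12\big(\|u-\bar u\|_2+\|\lambda-\bar\lambda\|\big)+C\epsilon . \tag{29}$$

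(a) By (8) with $p=\infty$, the continuous iterates are approximate mesh iterates with $\epsilon=Ch$. Iterating (29) proves the estimate.

The errors of the two sequences thus differ by at most $D+Ch$. By (26), each error is at least halved in every iteration when $\delta$ is small. Suppose the tolerance exceeds $2(D+Ch)$. When either error is below it, the other is below it one iteration later.

(b) By Theorem 2 with $p=\infty$, the continuous iterates stay uniformly within $C\delta$ of $w^*$. Omit their subscript $0$. At each time, regard

$$Y=(y^{(\nu)})_{\nu\ge0},\qquad Z=(x^{(\nu+1)})_{\nu\ge0},\qquad \Lambda=(\lambda^{(\nu+1)})_{\nu\ge0}$$

as elements of the Banach space of bounded sequences. The controls satisfy

$$H_u(x^{(\nu+1)},u^{(\nu+1)},\lambda^{(\nu)})+f_u(y^{(\nu)},u^{(\nu)})^T(\lambda^{(\nu+1)}-\lambda^{(\nu)})=0,\qquad\nu\ge0,$$

where $u^{(0)},\lambda^{(0)}$ are given smooth functions of $t$. By Lemma 1, these equations determine the controls recursively and uniquely near $u^*(t)$.

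Their derivative with respect to $(u^{(\nu+1)})_{\nu\ge0}$ is block bidiagonal. The diagonal blocks are $\succeq(\alpha/2)\mathrm{Id}$ and the subdiagonal blocks are $O(\delta)$, so it has a uniformly bounded inverse on bounded sequences. By the implicit function theorem, the control sequence is a smooth function of $(t,Y,Z,\Lambda)$, with bounded derivatives of each order near the trajectory. Substituting it in the differential equations of the two phases gives one smooth autonomous differential equation for $(t,Y,Z,\Lambda)$.

From the exact value at each $t_k$, take one step of the partitioned method, using $a_{ij}$ for $(t,Y,Z)$ and $\tilde a_{ij}$ for $\Lambda$. For small $h$, the stage values exist and are within $O(h)$ of the trajectory. The local error is $O(h_k^{\kappa+1})$ uniformly in $\nu$, because the Taylor expansions behind the order conditions [10, Chapter III] hold in any Banach space.

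Form mesh functions from these stage values and the exact node values, starting from $w_h^{(0)}$. They satisfy the control equations exactly. By (7), their defects $\ell_h$, $\tilde\ell$, and $\tilde\ell^\dagger$ are bounded by sums of local errors. So (29) applies with $\epsilon=O(h^\kappa)$ and zero initial difference. Iterating it and evaluating at the nodes proves (b). ∎

Part (b) applies with $\kappa=2s$ to Gauss–Legendre schemes. It applies with $\kappa=2s-2$ to Lobatto IIIA schemes, whose partners are the Lobatto IIIB schemes [10, Chapter II].

## 5. Implementation

Theorem 2 does not prescribe how the phases are computed. The following version needs one linear system, one finite-dimensional minimization per stage, and one convex linear-quadratic problem in each iteration.

**IR Algorithm**

**Step 0 (initialization).** Choose a mesh function $w^{(0)}$ with $u^{(0)}\in V$, and set $\nu=0$.

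**Step $\nu$.1 (feasibility phase).** With $w=w^{(\nu)}$, obtain $y$ from $x$ by one Newton step for $\ell(\cdot,u)=0$.

**Step $\nu$.2 (optimality phase).**

(a) On each cell, minimize the Hamiltonian to find $u^\circ=\varphi(y,\lambda,0)$.

(b) In (13), replace $\Phi$ and $H(\cdot,\cdot,\lambda)$ by their second-order Taylor polynomials at $y(1)$ and $(y,u^\circ)$. Minimize subject to (12) and $v(t)\in U$. Let $w^{(\nu+1)}$ consist of the solution and its costate.

**Step $\nu$.3 (stopping criterion).** Stop if $\|\ell\|+\|G\|_p$ at $w^{(\nu+1)}$ is below the tolerance. Otherwise increase $\nu$ and repeat.

**Proposition 2.** *Suppose (A1)–(A5) hold and the second derivatives of the data are locally Lipschitz. There are $\delta,h_0,C>0$ such that, for $h\le h_0$, $2\le p\le\infty$, and $e_0\le\delta$, the algorithm is well defined and satisfies (14)–(17) with $K=0$ and $\theta_\nu+\eta_\nu\le Ce_\nu$. Consequently it converges, with $e_{\nu+1}\le Ce_\nu^2$. If $U=\mathbb R^m$ and $p=\infty$, the same holds with $u^\circ=u$.*

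*Proof.* Consider one iteration with small error $e$. Lemma 3 gives (14) with $\theta\le Ce$, and $g'=\|G(w')\|_p\le Ce$. For $w^\circ=(y,u^\circ,\lambda)$ we have

$$\|u^\circ-u\|_p\le Cg',\qquad \|w^\circ-w^*\|_\infty\le C(e+h).$$

Estimate (25), with $E$ empty, and (A3) show that the linear-quadratic problem is strongly convex.

Its optimality system has the form $0\in\mathcal L^\circ(w^+)+\mathcal N(w^+)$ with $\mathcal L^\circ$ affine. As $e+h\to0$, the linear part of $\mathcal L^\circ$ tends to that of $\mathcal L$ in the operator norm on $X_2$. Indeed, the Hessians converge uniformly, and the integration operators converge by (8). The differences $A-A^*$ and $B-B^*$ tend to zero in $L^2$, and they either multiply bounded functions or are integrated against the control. The contraction argument of Theorem 1, now on all of $X_2$, shows that $\mathcal L^\circ+\mathcal N$ has a uniformly Lipschitz inverse.

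The point $w^\circ$ solves this system with data $r=(I[B(u^\circ-u)],0,\ell^\dagger(w^\circ))$, and $\|r\|_\infty\le Cg'$. Hence $\|w^+-w^\circ\|_2\le Cg'$. The control inclusion is strongly monotone at each time, so in fact $\|w^+-w^\circ\|_\infty\le Cg'$. Its data are constant on cells, so $w^+$ is a mesh function. For small $e+h$, (17) holds.

By Taylor's formula, $\|\tilde\ell^\dagger\|\le Cg'^2$ and $0\in\tilde H_v+q+N_U(v)$ with $\|q\|_\infty\le Cg'^2$. Lemma 1 and (5) give $\|\tilde\Gamma\|_\infty\le Cg'^2$. So (16) holds with $\eta\le Ce$. The conclusion follows by induction from Theorem 2 with $\bar\theta=1/2$.

If $U=\mathbb R^m$, $p=\infty$, and $u^\circ=u$, the data are instead $r=(0,H_u(w'),\ell^\dagger(w'))$. Again $\|r\|_\infty\le Cg'$, and the argument is unchanged. ∎

In the last case, Step $\nu$.2 is one Newton step for the optimality phase, as in the algorithm of [12]. With fixed $\theta,\eta\in(0,1)$ and the tests (14) and (16), that algorithm accepts the first Newton step of each phase near the solution. It is therefore q-quadratically convergent. This agrees with the rates tabulated in [12] for $\theta=\eta=0.3$.

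### 5.1. Example applications

In both examples $n=m=1$, $U=\mathbb R$, $x^0=0$, and $w^*=w_h=0$. Assumptions (A1)–(A4) hold for every $\rho$, and we take $\rho\ge1$. The scheme is any one satisfying (A5).

**Example 1 (the order and the range of $p$ are sharp).** Let

$$\Phi(x)=-\tfrac14x^2,\qquad f_0=\tfrac12u^2,\qquad f=u-\tfrac12u^2 .$$

Here $\mathcal B(\omega)=\|\omega\|_2^2-\frac12(\int\omega)^2\ge\frac12\|\omega\|_2^2$. In an exact iteration, $\mu$ is constant and

$$(1-\lambda)v=-\lambda u-(1-u)\mu,\qquad \mu=-\frac12\int_0^1\Big[(1-u)v+\frac{u^2}2\Big]dt . \tag{30}$$

For constants $u\in(0,\frac12]$ and $\lambda\in[-\frac12,0]$, this gives

$$v=\frac{-\lambda u+(1-u)u^2/4}{1-\lambda-(1-u)^2/2}\ge\frac{u^2}{12},\qquad\mu<0 .$$

Start with a small constant $u^{(0)}>0$ and $x^{(0)}=\lambda^{(0)}=0$. The signs persist, and the iterates stay small by Theorem 2. Therefore, on every sufficiently fine mesh,

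$$12\,\big(u^{(0)}/12\big)^{2^\nu}\le e_\nu\le C^{-1}(Ce_0)^{2^\nu}.$$

The order is exactly two, although the objective and the constraints are quadratic. So the order $1+\sqrt2$ found by Tapia and Whitley [20] for symmetric eigenvalue problems, which motivated the question in [12], does not extend to this class.

Next take $w^{(0)}=(0,\mathbf 1_E,0)$, where $E$ is one cell. Then (30) gives $\mu=-|E|/(2+2|E|)$. In $\|\cdot\|_p$ we have $e_0=|E|^{1/p}$ and $e_1\ge|E|/4$. For $1\le p<2$, it follows that $e_1/e_0^2\to\infty$ as $h\to0$. Thus (26) fails for every such $p$.

**Example 2 (comparison with Newton's method).** Let $\Phi=0$, $f=u$, and $f_0=\sqrt{1+u^2}$, a classical test function for Newton's method. Newton's method for the discrete optimality system keeps $\lambda=0$ and maps each stage control $u$ to $-u^3$.

Start from $u=\mathbf 1_E$, with $E$ one cell, together with its feasible state and $\lambda=0$. The controls then alternate between $\mathbf 1_E$ and $-\mathbf 1_E$ forever, although the initial error is $O(h^{1/p})$. Restoring feasibility changes nothing, since the dynamics are linear. So Newton's method has no mesh-independent radius of convergence for any $p<\infty$, even within $V$. For small $h$, the exact IR iteration reaches the solution from this point in one step, because $P=0$.

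## 6. Conclusion

Under (A1)–(A5), IR has a mesh-independent region of convergence in which the control error is measured in $L^2$. With residual-sized inexactness, its worst-case order is exactly two. With exact phases, it obeys the mesh independence principle.

The results are local, and they use coercivity in all control directions and a continuous extremal control. They do not cover bang-bang solutions or state constraints. They also leave open whether a particular problem, such as the van der Pol problem in [12], has an order higher than the guaranteed one.

## References

[1] E. L. Allgower, K. Böhmer, F. A. Potra, and W. C. Rheinboldt, *A mesh-independence principle for operator equations and their discretizations*, SIAM J. Numer. Anal., 23 (1986), pp. 160–169.

[2] N. Banihashemi and C. Y. Kaya, *Inexact restoration for Euler discretization of box-constrained optimal control problems*, J. Optim. Theory Appl., 156 (2013), pp. 726–760.

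[3] N. Banihashemi and C. Y. Kaya, *Inexact restoration and adaptive mesh refinement for optimal control*, J. Ind. Manag. Optim., 10 (2014), pp. 521–542.

[4] E. G. Birgin and J. M. Martínez, *Local convergence of an inexact-restoration method and numerical experiments*, J. Optim. Theory Appl., 127 (2005), pp. 229–247.

[5] E. Casas and M. Mateos, *Quadratic convergence of an SQP method for some optimization problems with applications to control theory*, arXiv:2505.22750, 2025.

[6] A. L. Dontchev and W. W. Hager, *Lipschitzian stability in nonlinear control and optimization*, SIAM J. Control Optim., 31 (1993), pp. 569–603.

[7] A. L. Dontchev, W. W. Hager, and V. M. Veliov, *Uniform convergence and mesh independence of Newton's method for discretized variational problems*, SIAM J. Control Optim., 39 (2000), pp. 961–980.

[8] Y. Feng and H. Zhang, *Convergence analysis of Newton methods for nonlinear optimal control problems*, arXiv:2609.30117, 2026.

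[9] W. W. Hager, *Runge–Kutta methods in optimal control and the transformed adjoint system*, Numer. Math., 87 (2000), pp. 247–282.

[10] E. Hairer, C. Lubich, and G. Wanner, *Geometric Numerical Integration*, 2nd ed., Springer, Berlin, 2006.

[11] A. F. Izmailov, A. S. Kurennoy, and M. V. Solodov, *Some composite-step constrained optimization methods interpreted via the perturbed sequential quadratic programming framework*, Optim. Methods Softw., 30 (2015), pp. 461–477.

[12] C. Y. Kaya, *Inexact restoration for Runge–Kutta discretization of optimal control problems*, SIAM J. Numer. Anal., 48 (2010), pp. 1492–1517.

[13] C. Y. Kaya and J. M. Martínez, *Euler discretization and inexact restoration for optimal control*, J. Optim. Theory Appl., 134 (2007), pp. 191–206.

[14] J. M. Martínez and E. A. Pilotta, *Inexact-restoration algorithm for constrained optimization*, J. Optim. Theory Appl., 104 (2000), pp. 135–163.

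[15] A. A. Milyutin and N. P. Osmolovskii, *Calculus of Variations and Optimal Control*, American Mathematical Society, Providence, RI, 1998.

[16] S. M. Robinson, *A quadratically-convergent algorithm for general nonlinear programming problems*, Math. Programming, 3 (1972), pp. 145–156.

[17] S. M. Robinson, *Strongly regular generalized equations*, Math. Oper. Res., 5 (1980), pp. 43–62.

[18] J. M. Sanz-Serna, *Symplectic Runge–Kutta schemes for adjoint equations, automatic differentiation, optimal control, and more*, SIAM Rev., 58 (2016), pp. 3–33.

[19] A. Schwartz and E. Polak, *Consistent approximations for optimal control problems based on Runge–Kutta integration*, SIAM J. Control Optim., 34 (1996), pp. 1235–1269.

[20] R. A. Tapia and D. L. Whitley, *The projected Newton method has order $1+\sqrt2$ for the symmetric eigenvalue problem*, SIAM J. Numer. Anal., 25 (1988), pp. 1376–1382.
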